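\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{mathtools,amsthm,amssymb,bm}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ru}{R^{\star}_{\textnormal{u}}}
\newcommand{\RL}{R_{\textnormal{L}}}

\title{On the Price of Uncoded Placement in Coded Caching With Arbitrary User Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
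\maketitle

\begin{abstract}
We study the worst-case load of shared-link coded caching with equal-size files, when each user has an arbitrary cache size and requests from its own arbitrary subset of the library. We attach to the user profiles one combinatorial parameter, the \emph{breadth} $w$. We prove that a scheme with uncoded placement is within a factor $O(\log 2w)$ of the optimum over all schemes with the same caches, including coded and nonlinear ones. Hierarchical profiles of any depth have $w=1$, and profiles in which each file interests an interval of users on a line or a ring have $w\le 2$. For all of these, the memory-load tradeoff is thus characterized within an absolute, although large, constant. The dependence on $w$ cannot be improved: for every $w$, there are profiles of breadth at most $w$, with equal caches, on which every uncoded placement loses a factor $\Omega(\log 2w)$. In particular, the largest gain that coded placement can offer to $K$ users is $\Theta(\log K)$.
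\end{abstract}

\section{Introduction}

Coded caching, introduced by Maddah-Ali and Niesen (MAN) in~\cite{MAN}, uses the memories of the receivers to let one transmission serve many of them. When all users are interested in the whole library, its limits are well understood. The MAN placement is optimal among the placements that store uncoded bits~\cite{WTP,YMA1}, and coding inside the caches, although useful~\cite{TC}, gains at most a factor of about $2$~\cite{YMA2}.

This last fact is the usual justification for studying uncoded placement. Its proof relies on the symmetry among users and files, and that symmetry disappears when users have different interests. The purpose of this paper is to find out how much of the justification survives.

\subsection{Order Optimality With Heterogeneous User Profiles}

The profile of a user is its file demand set (FDS), i.e., the set of files it may request. The case of two users was examined in~\cite{CW}, and selfish uncoded placement for a symmetric family of FDSs in~\cite{BEselfish}. Wang and Peleato~\cite{WP} proposed a model with $G$ equal groups of users, where each file is either common to all groups or unique to one. For that model, the cut-set bound of~\cite{ZWAP} gives a gap of $8$ in part of the memory range. Brunero and Elia~\cite{BE} obtained a gap of $2$ in the entire range, measured against the best \emph{uncoded} placement, and suggested the study of more complex profiles.

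Constant gaps to the unrestricted optimum are known in a few other cases. These include a common library with unequal caches~\cite{WLTL}, groups with disjoint libraries~\cite{HKD}, and a symmetric ring with location-based content~\cite{WCKC}. Each of these converses is tailored to its own structure. We are not aware of a published gap to the unrestricted optimum for arbitrary profiles, or of a gap for hierarchical profiles that is independent of their depth.

\subsection{Main Contribution}

We prove a converse on the worst-case load that holds for all profiles, all cache sizes and all placements. It matches a memory-sharing combination of MAN schemes within a factor $O(\log 2w)$, where the breadth $w$ counts the incomparable ways in which other users can overlap with a single FDS. The factor does not otherwise depend on the system, and the scheme is given no additional memory. The model of~\cite{WP,BE} has $w=1$, as does every extension of it with nested subgroups of unequal sizes. We then construct, for every $w$, profiles on which coded placement does gain a factor of order $\log 2w$.

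\subsection{Paper Outline}

Section~\ref{sec:model} describes the model, the scheme and the tools. Section~\ref{sec:main} states the converse and its tightness, which are proved in Sections~\ref{sec:conv} and~\ref{sec:tight}, respectively. Section~\ref{sec:concl} concludes.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $[a:b]=\{a,\dots,b\}$ and $\D=\{1,2,4,\dots\}$. Sets are calligraphic and vectors are bold. Logarithms are in base $2$, and $1/\infty=0$. Given weights $\lambda_k$ on the users, $\lambda(\cU)=\sum_{k\in\cU}\lambda_k$. For a set $\cS$ of files, $W_{\cS}=(W_n:n\in\cS)$. Entropies are normalized by the file size.

\section{System Model and Related Results}\label{sec:model}

A server holds $N$ independent files $W_1,\dots,W_N$, each uniform on $B$ bits, and reaches $K$ users over an error-free broadcast link. User $k$ has a nonempty FDS $\cF_k\subseteq[N]$. In the placement phase it stores $Z_k$, an arbitrary function of the library of at most $M_kB$ bits. In the delivery phase a demand $\bm d\in\cF_1\times\dots\times\cF_K$ is revealed to everyone, with repeated requests allowed. The server broadcasts a function $X_{\bm d}$ of the library of at most $RB$ bits, and each user $k$ must recover $W_{d_k}$ from $(Z_k,X_{\bm d})$.

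We denote by $R^\star$ the infimum of $R$ over all $B$ and all schemes. We denote by $\Ru$ the same infimum when the placement is \emph{uncoded}, meaning that each $Z_k$ is a subset of the library bits. Delivery is unrestricted in both cases.

\begin{definition}[Breadth]\label{def:breadth}
The breadth $w$ of the profiles is the largest $s$ for which there exist a user $k$, files $n_1,\dots,n_s\in\cF_k$ and users $k_1,\dots,k_s$ such that $n_a\in\cF_{k_b}$ if and only if $a=b$.
\end{definition}

The name is borrowed from lattice theory. Clearly $1\le w\le\min(K,N)$. The breadth does not change when users or files are duplicated. We will use it through the following lemma.

\begin{lemma}\label{lem:breadth}
Let $\cS$ be a subset of some FDS and let $\cU$ be a set of users.
\begin{enumerate}
\item[(a)] The set $\cS\cap\bigcup_{k\in\cU}\cF_k$ is covered by the FDSs of at most $w$ users of $\cU$.
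\item[(b)] If the users have positive weights and $\lambda(\{k\in\cU:n\in\cF_k\})\le y$ for all $n\in\cS$, then
$\lambda(\{k\in\cU:\cF_k\cap\cS\ne\emptyset\})\le 2wy$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a minimal cover, each user has a file of $\cS$ that no other user of the cover has. This gives (a).

For (b), choose $n(k)\in\cF_k\cap\cS$ for each user in question. Draw an arc from $k$ to $k'$ when $n(k)\in\cF_{k'}$, loops included. Every out-neighborhood has weight at most $y$. In any induced subgraph, the $\lambda$-weighted averages of the in-neighborhood and out-neighborhood weights are equal, so some user has an in-neighborhood of weight at most $y$. Pick this user, delete both of its neighborhoods, and repeat. Each step deletes weight at most $2y$. The picked users and their files form the pattern of Definition~\ref{def:breadth}, so there are at most $w$ steps.
\end{proof}

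\subsection{A Layered Achievable Scheme}\label{sec:scheme}

With $K'$ users, $N'$ files and memory $M'>0$, the MAN scheme with integer parameter $\min(\lfloor K'M'/N'\rfloor,K')$ has load at most $N'/M'$~\cite{MAN}. We use it as a building block.

A \emph{labeling} $(\bm\tau,\bm m)$ gives a level $\tau_n\in\D\cup\{\infty\}$ to each file and a level $m_k\in\D\cup\{\infty\}$ to each user. Let $\cU_\infty=\{k:m_k=\infty\}$, and call the remaining users \emph{regular}.

\subsubsection{Placement Phase}
The users in $\cU_\infty$ store nothing. A regular user $k$ stores in full the files of
\begin{equation}
\cA_k=\{n\in\cF_k:\tau_n>m_k\}.
\end{equation}
For each $t\in\D$ with $t\ge2$, all files of level $t$ are placed at the regular users with $m_k\ge t$, using the MAN placement with memory $t/64$.

\subsubsection{Delivery Phase}
The server sends the files requested by $\cU_\infty$ and all files of level $1$. It then runs the MAN delivery on each finite level $t\ge 2$, with a dummy request for every participant that wants no file of that level.

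The users in $\cU_\infty$ need memory $M_k(\bm\tau,\bm m)=0$. The memory of a regular user and the load are at most
\begin{equation}\label{eq:point}
M_k(\bm\tau,\bm m)=|\cA_k|+\frac{m_k-1}{32},\qquad
R(\bm\tau,\bm m)=|\cU_\infty|+64\sum_{n}\frac1{\tau_n}.
\end{equation}
By memory sharing, $\Ru$ is at most the value of the finite linear program
\begin{equation}\label{eq:LP}
\RL=\min\bigl\{\mathbb E[R(\bm\tau,\bm m)]:\ \mathbb E[M_k(\bm\tau,\bm m)]\le M_k\ \ \forall k\in[K]\bigr\}.
\end{equation}
The minimum is over the distributions on labelings whose finite levels do not exceed $N+1$. The program is feasible, since all users can be put in $\cU_\infty$.

\subsection{Tools for the Converse Bound}

Since the files are independent, $I(W_{\cS};Y\mid W_{\cT})$ cannot decrease when files outside $\cS$ are added to $\cT$. We use this without further mention. The next bound is a counterpart of the genie-aided argument of~\cite{YMA1,YMA2}, with one cache and many broadcasts. It is also akin to the cut-set bound for regenerating codes~\cite{Dimakis}.

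\begin{lemma}\label{lem:chain}
Let $\cS_0,\dots,\cS_r\subseteq\cF_k$ be disjoint. Let $Y_j$ be a collection of broadcasts that contains, for each $n\in\cS_j$, some $X_{\bm d}$ with $d_k=n$. Then
\begin{equation}
\sum_j|\cS_j|-M_k\le\sum_j I\bigl(W_{\cS_j};Y_0,\dots,Y_j\mid W_{\cS_0},\dots,W_{\cS_{j-1}}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Expand the mutual information between $Z_k$ and $(Y_0,W_{\cS_0},Y_1,W_{\cS_1},\dots)$ by the chain rule, and keep only the terms of the files. Since $(Z_k,Y_j)$ determines $W_{\cS_j}$, we obtain
$M_k\ge\sum_jH(W_{\cS_j}\mid Y_0,\dots,Y_j,W_{\cS_0},\dots,W_{\cS_{j-1}})$.
\end{proof}

To add up bounds involving different numbers of broadcasts, we telescope, in the spirit of the sliding-window argument of~\cite{HKD}. Suppose that $H(V_j\mid W_{\cS})/s_j$ is nonincreasing in $j$ for every $\cS$, where $s_j>0$. Then, for nested sets of files $\cG_0^-\subseteq\cG_0\subseteq\cG_1^-\subseteq\cG_1\subseteq\cdots$,
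\begin{equation}\label{eq:tele}
\sum_j\frac{H(V_j\mid W_{\cG_j^-})-H(V_j\mid W_{\cG_j})}{s_j}\le\frac{H(V_0)}{s_0}.
\end{equation}

Finally, we need a standard maximal inequality. Let $\xi_1,\dots,\xi_r$ be independent bounded random variables, and let $\mathfrak C$ be a family of subsets of $[r]$ of VC dimension at most $v$, with $v\ge1$. Then, for an absolute constant $c_0$,
\begin{equation}\label{eq:vc}
\mathbb E\max_{\cC\in\mathfrak C}\Bigl|\sum_{a\in\cC}(\xi_a-\mathbb E\xi_a)\Bigr|\le c_0\sqrt{v\sum_a\mathbb E\xi_a^2}.
\end{equation}
This follows from symmetrization, Dudley's entropy integral and the uniform covering bound for VC classes~\cite[Lem.~2.3.6, Cor.~2.2.8, Thm.~2.6.4]{VW}.

\section{Main Results}\label{sec:main}

Our first result is the converse, proved in Section~\ref{sec:conv}.

\begin{theorem}\label{thm:conv}
There is an absolute constant $c$ such that, for all profiles of breadth $w$ and all cache sizes $M_1,\dots,M_K\ge0$,
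\begin{equation}
\frac{\RL}{c\log(2w)}\le R^\star\le\Ru\le\RL .
\end{equation}
\end{theorem}

The second result, proved in Section~\ref{sec:tight}, shows that no uncoded placement can remove the logarithm.

\begin{theorem}\label{thm:tight}
For every integer $J\ge1$, there is a system with equal cache sizes, $K,N\le2^{O(J)}$ and breadth at most $2^{J-1}$, in which a binary linear scheme has load $1/4$ while $\Ru\ge J/128$.
\end{theorem}

Taking $J=\lfloor\log w\rfloor+1$, and recalling that the breadth is at most $\min(K,N)$, we obtain the following.

\begin{corollary}
Among systems with $R^\star>0$, the supremum of $\Ru/R^\star$ is $\Theta(\log 2w)$ over those of breadth at most $w$. It is $\Theta(\log K)$ over those with at most $K$ users, and $\Theta(\log N)$ over those with at most $N$ files. The same holds if the caches are required to be equal.
\end{corollary}

Call $\{k:n\in\cF_k\}$ the \emph{audience} of file $n$. Profiles are \emph{hierarchical} if any two audiences are nested or disjoint.

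\begin{corollary}\label{cor:const}
For all cache sizes, $\RL\le cR^\star$ if the profiles are hierarchical. Moreover, $\RL\le2cR^\star$ if the users can be arranged on a line or a ring so that every audience is an interval.
\end{corollary}

\begin{proof}
In Definition~\ref{def:breadth}, the audiences of $n_1,\dots,n_s$ all contain $k$ and are pairwise incomparable. Hierarchical profiles therefore have $w=1$. On a ring, which includes the case of a line, suppose that $s\ge3$ and that $k,k_1,k_2,k_3$ appear in this cyclic order. The audience of $n_2$ contains $k$ and $k_2$, so it contains $k_1$ or $k_3$. This is a contradiction, and so $w\le2$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:const} covers the profiles of~\cite{WP,ZWAP,BE,WLTL,WCKC}, with no symmetry assumption and no restriction on the placement or on the memory. The constant $c$ given by the proof is very large, so the numerical gaps of those works remain better where they apply. Also, Theorem~\ref{thm:tight} concerns the worst profiles of a given breadth. It does not say that all profiles of large breadth benefit from coded placement.
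\end{remark}

\section{Converse Bound Proof}\label{sec:conv}

Fix an arbitrary scheme of load $R$. The main difficulty is that we may lose a factor in the load but none in the memory, because a small change in $M_k$ can change the load by any factor. We therefore put a price on each cache and keep the priced memory exact, much as in the Lagrangian approach to facility location~\cite{JV}. The cheapest labeling then tells us which demands to present to the scheme.

\subsection{Pricing the Caches}

Fix prices $0<\lambda_k\le2$, and let $(\bm\tau,\bm m)$ minimize
\begin{equation}
\Phi=\sum_n\frac1{\tau_n}+|\cU_\infty|+\sum_{k\notin\cU_\infty}\lambda_k\bigl(m_k-1+|\cA_k|\bigr)
\end{equation}
over all labelings. We can decrease $\Phi$ by replacing each finite $m_k>N+1$ with $1$, and then each finite $\tau_n>N+1$ with $\infty$. Hence a minimizer exists and is admissible in~\eqref{eq:LP}.

Moving a regular user to $\cU_\infty$ cannot decrease $\Phi$. Together with $\lambda_k\le2$, this gives
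\begin{equation}\label{eq:user}
\lambda_k(m_k-1+|\cA_k|)\le1,\qquad \lambda_km_k\le2 .
\end{equation}
Next, take a set $\cU$ of regular users, a set $\cC$ of files and $t\in\D$. Replacing $\tau_n$ with $\min(\tau_n,t)$ on $\cC$, and $m_k$ with $\max(m_k,t)$ on $\cU$, cannot decrease $\Phi$ either. Thus
\begin{equation}\label{eq:rect}
\sum_{k\in\cU}\lambda_k|\cA_k\cap\cC|\le\frac{|\cC|}t+(t-1)\,\lambda(\{k\in\cU:m_k<t\}).
\end{equation}

We now give each regular user a few files outside $\cA_k$. They will account for the cost of the MAN layers.

\begin{lemma}\label{lem:witness}
There are sets $\cB_k\subseteq\{n\in\cF_k:\tau_n=m_k\}$ for the regular users such that $|\cB_k|\le m_k$, $\lambda(\{k:n\in\cB_k\})\le3/\tau_n$ for all $n$, and $\mu=\sum_k\lambda_k|\cB_k|$ satisfies
\begin{equation}\label{eq:witness}
\sum_n\frac1{\tau_n}\le16\mu,\qquad\sum_{k\notin\cU_\infty}\lambda_k(m_k-1)\le8\mu .
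\end{equation}
\end{lemma}

\begin{proof}
Fix $t\in\D$, and let $\cU_t$ and $\cC_t$ be the users and the files of level $t$. Call a file \emph{full} once it has been given to users of total weight at least $1/t$. Visit the users of $\cU_t$ in any order. If $\cF_k\cap\cC_t$ has at least $t/4$ files that are not full, let $\cB_k$ consist of $\lceil t/4\rceil$ of them. Otherwise $k$ \emph{fails} and $\cB_k=\emptyset$. By~\eqref{eq:user}, each file receives weight at most $3/t$. With $\mu_t=\sum_{k\in\cU_t}\lambda_k|\cB_k|$, at most $t\mu_t$ files end up full.

Let $t\ge2$. Lower the full files and the failed users to level $t/2$. The files add at most $\mu_t$ to $\Phi$, while each failed user saves at least $\lambda_k(t/2-t/4)$. So the failed users have weight at most $4\mu_t/t$. The other users of $\cU_t$ also have weight at most $4\mu_t/t$, since $|\cB_k|\ge t/4$. Hence $t\lambda(\cU_t)\le8\mu_t$. Raising instead all of $\cC_t$ and $\cU_t$ to level $2t$ shows that $|\cC_t|/(2t)\le t\lambda(\cU_t)$, whence $|\cC_t|/t\le16\mu_t$.

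For $t=1$, every file of level $1$ in the FDS of a failed user is full. Raise to level $2$ the files of $\cC_1$ that are not full and the users of $\cU_1$ that did not fail. This shows that at most $2\mu_1$ files are not full, so $|\cC_1|\le3\mu_1$. Summing over $t$ gives~\eqref{eq:witness}.
\end{proof}

Let $\cU^0=\{k\in\cU_\infty:\lambda_kM_k\le1/16\}$. The rest of the section establishes that
\begin{align}
|\cU^0|&\le6R,\label{eq:goal1}\\
\sum_{k\notin\cU_\infty}\lambda_k\Bigl(|\cA_k|+\frac{|\cB_k|}2-M_k\Bigr)&\le O(\log2w)\,R,\label{eq:goal2}
\end{align}
with an absolute implied constant.

These two bounds imply Theorem~\ref{thm:conv}. Indeed, let $\Lambda=2^{12}$. By~\eqref{eq:point} and~\eqref{eq:witness},
\begin{align}
\frac{R(\bm\tau,\bm m)}\Lambda+\sum_k\lambda_k\bigl(M_k(\bm\tau,\bm m)-M_k\bigr)
&\le\frac{|\cU^0|}\Lambda+\frac\mu4+\frac\mu4+\sum_{k\notin\cU_\infty}\lambda_k(|\cA_k|-M_k)\notag\\
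&\le O(\log2w)\,R.\label{eq:lagr}
\end{align}
By linear programming duality and continuity,
\begin{equation}
\RL=\sup_{\bm\lambda'>0}\ \min_{(\bm\tau,\bm m)}\Bigl[R(\bm\tau,\bm m)+\sum_k\lambda'_k\bigl(M_k(\bm\tau,\bm m)-M_k\bigr)\Bigr].
\end{equation}
Given $\bm\lambda'$, put $\lambda_k=\min(\lambda_k'/\Lambda,2)$ and take the minimizer of $\Phi$. If $\lambda_k=2$, then $M_k(\bm\tau,\bm m)=0$ by~\eqref{eq:user}. The bracket is therefore at most $\Lambda$ times the left-hand side of~\eqref{eq:lagr}, and so $\RL\le O(\log2w)R$.

\subsection{Bounding the Users Served Directly}

For $k\in\cU^0$, let $t_k$ be the least element of $\D$ with $t_k\ge1/(8\lambda_k)$. Then $M_k\le t_k/2$ and $\lambda_k(t_k-1)\le1/4$. Visit these users by increasing $t_k$. If $\cF_k$ still has $t_k$ unreserved files, \emph{select} $k$ and reserve a set $\cS_k$ of $t_k$ such files. Let $\nu$ users be selected.

Lower the files of each $\cS_k$ to level at most $t_k$, and give level $t_k$ to each unselected $k\in\cU^0$. The files add at most $\nu$ to $\Phi$. The cost of each unselected user falls from $1$ to at most $2\lambda_k(t_k-1)\le1/2$. By minimality, $|\cU^0|\le3\nu$.

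Now let each selected user request the files of $\cS_k$ cyclically, from an independent uniform starting point, and keep the other requests fixed. Condition all entropies on the starting points. Let $V_j$ be the first $2^j$ broadcasts. By stationarity and subadditivity, $2^{-j}H(V_j\mid W_{\cS})$ is nonincreasing in $j$ for every $\cS$. Let $\cG_j$ and $\cG_j^-$ be the unions of the $\cS_k$ with $t_k\le2^j$ and with $t_k<2^j$, respectively.

If $t_k=2^j$, Lemma~\ref{lem:chain} gives $I(W_{\cS_k};V_j)\ge2^{j-1}$. Since the $\cS_k$ are disjoint, the sum of these terms for a given $j$ is at most $H(V_j\mid W_{\cG_j^-})-H(V_j\mid W_{\cG_j})$. Then~\eqref{eq:tele} yields $\nu/2\le R$, which proves~\eqref{eq:goal1}.

\subsection{Splitting the Files Into Stages}

We turn to~\eqref{eq:goal2}. From here on, sets of users consist of regular users. Let $\cE_k=\cA_k\cup\cB_k$, a disjoint union. We will partition $\cE_k$ into stages, of which the $j$th can be requested in $2^j$ rounds. The role of the breadth is to confine each file to $O(\log2w)$ consecutive stages across all users.

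Put $y_n=\lambda(\{k:n\in\cA_k\})$, which is at most $1$ by~\eqref{eq:rect} with $t=1$. Define
\begin{equation}
\theta_n=\min\{t\in\D:\ t\ge\tau_n\ \text{ or }\ ty_n\ge4\},
\end{equation}
with $\theta_n=\infty$ if there is no such $t$. Then $\theta_n\le\tau_n$, and $\theta_n$ is finite on every $\cE_k$. Moreover,
\begin{equation}\label{eq:theta}
y_n\le8/\theta_n,\qquad\lambda(\{k:n\in\cE_k\})\le11/\theta_n .
\end{equation}

\begin{lemma}\label{lem:few}
For every regular $k$ and every $t\in\D$, at most $6wt$ files of $\cE_k$ have $\theta_n\le t$.
\end{lemma}

\begin{proof}
At most $t$ files of $\cA_k$ have $\tau_n\le t$, as otherwise raising $m_k$ to $t$ would decrease $\Phi$. The same holds for $\cB_k$ by Lemma~\ref{lem:witness}. The remaining files lie in
$\cS=\{n\in\cF_k:\tau_n>t,\ y_n\ge4/t\}$.

Suppose that $|\cS|>4wt$. Let $\cU$ be the set of users whose FDS contains at least $2t$ files of $\cS$. By Lemma~\ref{lem:breadth}(a), the FDSs of all other regular users together contain at most $2wt<|\cS|/2$ files of $\cS$. Therefore
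\[
e\coloneqq\sum_{k'\in\cU}\lambda_{k'}|\cA_{k'}\cap\cS|>\frac{|\cS|}2\cdot\frac4t .
\]
On the other hand, if $k'\in\cU$ and $m_{k'}<t$, then $\cA_{k'}\cap\cS=\cF_{k'}\cap\cS$ has at least $2t$ files. So~\eqref{eq:rect} gives $e\le|\cS|/t+e/2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:order}
For each $j\ge0$, the regular users have a total order $\preceq_j$ such that the sets
\begin{equation}
\cH_{k,j}=\bigl\{n\in[N]:\lambda(\{k':k\preceq_jk',\ n\in\cE_{k'}\})>128/2^j\bigr\}
\end{equation}
satisfy $|\cE_k\cap\cH_{k,j}|\le2^j/4$ for all $k$.
\end{lemma}

\begin{proof}
Separating the users with $m_k\le t$ from the others, Lemma~\ref{lem:witness} gives
$\sum_{k\in\cU}\lambda_k|\cB_k\cap\cC|\le t\lambda(\cU)+3|\cC|/t$. Adding~\eqref{eq:rect}, for all $\cU$, $\cC$ and $t\in\D$ we have
\begin{equation}\label{eq:rect2}
e(\cU,\cC)\coloneqq\sum_{k\in\cU}\lambda_k|\cE_k\cap\cC|\le\frac{4|\cC|}t+2t\lambda(\cU).
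\end{equation}

Build the order from its first element. Let $\cU\ne\emptyset$ be the users not yet placed, and let $\cC$ be the files with $\lambda(\{k\in\cU:n\in\cE_k\})>128/2^j$. We need a user $k\in\cU$ with $|\cE_k\cap\cC|\le2^j/4$. If $j\le3$, then $\cC=\emptyset$ by~\eqref{eq:theta}. If $j\ge4$ and no such user exists, then $e(\cU,\cC)$ exceeds both $128|\cC|/2^j$ and $2^j\lambda(\cU)/4$. This contradicts~\eqref{eq:rect2} with $t=2^{j-4}$.
\end{proof}

Considering the first user of the set on the left, we see that
\begin{equation}\label{eq:load}
2^j\lambda(\{k:n\in\cE_k\setminus\cH_{k,j}\})\le128\qquad\text{for all }n,j.
\end{equation}

Choose $P\in\D$ with $12w\le P<24w$. Put each $n\in\cE_k$ in the \emph{stage} $\cE_{k,j}$, where $j$ is the largest integer such that
\begin{equation}\label{eq:stage}
\theta_n\le2^j\le P\theta_n\quad\text{and}\quad n\notin\cH_{k,j}.
\end{equation}
Such an integer exists, because $2^j=\theta_n$ qualifies by~\eqref{eq:theta}. A file of $\cE_{k,j}$ either lies in $\cH_{k,j+1}$ or has $\theta_n=2^j/P$. Lemmas~\ref{lem:few} and~\ref{lem:order} thus give
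\begin{equation}\label{eq:size}
|\cE_{k,j}|\le2^{j-1}+6w2^j/P\le2^j .
\end{equation}

For the rest of the section, let
\[
\cG_j=\{n:\theta_n\le2^j\},\qquad\cG_j^-=\{n:\theta_n<2^j/P\}.
\]
For fixed $j$, the sets $\cH_{k,j}$ are nested. We can therefore order $\cG_j$ so that $\cG_j^-$ comes first, and so that each $\cH_{k,j}$ meets $\cG_j\setminus\cG_j^-$ in an initial segment of the latter. We call this the \emph{$j$th order}. It has the following property:
\begin{equation}\label{eq:prefix}
\text{if $i<j$, then all of $\cE_{k,i}$ precedes all of $\cE_{k,j}$ in the $j$th order.}
\end{equation}
Indeed, $\cE_{k,j}$ lies in $\cG_j\setminus\cG_j^-$ and avoids $\cH_{k,j}$. A file of $\cE_{k,i}$ lies in $\cG_j$ and, by the maximality in~\eqref{eq:stage}, it lies in $\cG_j^-$ or in $\cH_{k,j}$.

\subsection{Constructing the Demands}

Let $Q=2^L>P$, where the integer $L$ will be fixed later. Call a regular user \emph{active} if $\cE_k\ne\emptyset$. All other users, including those in $\cU_\infty$, keep a fixed request.

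For an active user $k$ and $j\ge0$, we define a word $\omega_{k,j}$ of length $2^{j+1}$ over the alphabet $\cF_k$. If $j<L$, it is any such word containing all files of $\cE_{k,j}$. If $j\ge L$, it consists of $Q$ pieces of equal length. The odd-numbered pieces, starting with the first, are copies of $\omega_{k,j-L}$. The even-numbered pieces together contain all files of $\cE_{k,j}$, which is possible by~\eqref{eq:size}.

Let $\bm q$ assign an integer $q_k\ge0$, called a \emph{tier}, to each active user. We generate $L$ sequences of demand vectors, indexed by $\rho\in[0:L-1]$. In sequence $\rho$, user $k$ reads $\omega_{k,\rho+q_kL}$ cyclically from a uniform starting point. The starting points are independent of each other and of the files, and all entropies are conditioned on them. Shifting each sequence by any fixed number of rounds preserves the joint law of the demands.

Let $V_j$ collect the broadcasts of the first $6\cdot2^i$ rounds of sequence $i\bmod L$, for each $i\ge0$ with $j-L<i\le j$. Because these lengths decrease geometrically, $H(V_j)\le12\cdot2^jR$. For $n\in\cG_j\setminus\cG_j^-$, define
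\begin{equation}
a_{j,n}(\bm q)=I\bigl(W_n;V_j\mid\text{the files preceding $n$ in the $j$th order}\bigr).
\end{equation}
We write $\bm q_{-k}$ for the tiers of the users other than $k$, and $(\bm q_{-k},q)$ for the vector completed with $q_k=q$.

\begin{lemma}\label{lem:info}
For every $\bm q$,
\begin{equation}\label{eq:budget}
\sum_j\sum_{n\in\cG_j\setminus\cG_j^-}2^{-j}a_{j,n}(\bm q)\le24LR .
\end{equation}
For every active $k$, every $\bm q_{-k}$ and every $\cE'\subseteq\cE_k$,
\begin{equation}\label{eq:deficit}
|\cE'|-M_k\le\sum_j\sum_{n\in\cE'\cap\cE_{k,j}}a_{j,n}\bigl(\bm q_{-k},\lfloor j/L\rfloor\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By the chain rule, the $j$th term of~\eqref{eq:budget} equals
$2^{-j}[H(V_j\mid W_{\cG_j^-})-H(V_j\mid W_{\cG_j})]$. Each of the $L$ terms with $j<L$ is at most $12R$. For $j\ge L$, the collection $V_{j+L}$ splits into $Q$ shifted copies of $V_j$. Hence $H(V_{j+L}\mid W_{\cS})\le QH(V_j\mid W_{\cS})$ for every $\cS$. Also, $\cG_j\subseteq\cG_{j+L}^-$, since $Q>P$. By~\eqref{eq:tele}, the terms with $j\ge L$ in one residue class modulo $L$ sum to at most $12R$. This proves~\eqref{eq:budget}.

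For~\eqref{eq:deficit}, let $Y_j$ be the first $2^{j+1}$ broadcasts obtained when user $k$ reads $\omega_{k,j}$ from its beginning, while the others follow sequence $j\bmod L$. Since $\omega_{k,j-L}$ is a prefix of $\omega_{k,j}$, the collection $Y_{j-L}$ is part of $Y_j$. Put $\cE'_j=\cE'\cap\cE_{k,j}$. Lemma~\ref{lem:chain}, averaged over the starting points, gives
\begin{equation}\label{eq:Y}
|\cE'|-M_k\le\sum_jI\bigl(W_{\cE'_j};(Y_i:i\ge0,\ j-L<i\le j)\mid W_{\cE'_0},\dots,W_{\cE'_{j-1}}\bigr).
\end{equation}

Fix $j$ and take $q_k=\lfloor j/L\rfloor$. For each $i$ in the range above, user $k$ reads either $\omega_{k,i}$ or $\omega_{k,i+L}$ in sequence $i\bmod L$. In both cases, a complete copy of $\omega_{k,i}$ occurs within the first $6\cdot2^i$ rounds. Its position depends only on the starting point of $k$. By shift invariance, the requests of the other users during these copies have the same joint law as in~\eqref{eq:Y}. The $j$th term of~\eqref{eq:Y} is therefore at most
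$I(W_{\cE'_j};V_j\mid W_{\cE'_0},\dots,W_{\cE'_{j-1}})$.
Expanding this along the $j$th order and using~\eqref{eq:prefix} gives~\eqref{eq:deficit}.
\end{proof}

\subsection{Averaging Over the Tiers}

Inequality~\eqref{eq:deficit} involves several tiers of the same user, whereas~\eqref{eq:budget} concerns a single vector $\bm q$. We reconcile them by drawing $\bm q$ at random. The broadcasts depend on $\bm q$, so we must control the coefficient of each $a_{j,n}(\bm q)$ for every outcome, and not only on average.

For an active user $k$, let $\bar q_k$ be the largest value of $\lfloor j/L\rfloor$ over its nonempty stages. Call $\bar q_k-\lfloor j/L\rfloor$ the \emph{depth} of a nonempty stage $\cE_{k,j}$. Draw the tiers independently, taking $q_k=\bar q_k-i$ with probability proportional to $2^{-i}$ for $i\in[0:\bar q_k]$. This probability is at least $2^{-i-1}$. For each nonempty stage, define
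\begin{equation}
\xi_{k,j}=\lambda_k2^j\,\frac{\mathbf 1\{q_k=\lfloor j/L\rfloor\}}{\Pr(q_k=\lfloor j/L\rfloor)},\qquad\mathbb E\xi_{k,j}=\lambda_k2^j .
\end{equation}
By~\eqref{eq:load}, every nonempty stage has $\lambda_k2^j\le128$. Applying this to the last nonempty stage of $k$, we get $\lambda_k2^j\le128Q^{1-i}$ at depth $i\ge1$. Consequently,
\begin{equation}\label{eq:xi}
\xi_{k,j}\le4\lambda_k2^j\ \text{ at depths $0$ and $1$},\qquad
\xi_{k,j}\le\varepsilon_i\coloneqq512(2/Q)^{i-1}\ \text{ at depth $i\ge2$}.
\end{equation}
In all cases $\xi_{k,j}\le512$.

Call an active user $k$ \emph{good} if the following two conditions hold. Both depend only on $\bm q_{-k}$.
\begin{enumerate}
\item[(G1)] Take any stage $\cE_{k,j}$ of depth $i\ge2$ and any $n\in\cA_k\cap\cE_{k,j}$. Consider the users $k'\ne k$ whose $j$th stage is nonempty and of depth at least $i$, and for which $n\in\cA_{k'}\setminus\cH_{k',j}$. Their variables $\xi_{k',j}$ sum to at most $129$.
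\item[(G2)] At least half of the files of $\cB_k$ are \emph{light}. Here, $n\in\cB_k\cap\cE_{k,j}$ is light if the $\xi_{k',j}$ with $k'\ne k$ and $n\in\cE_{k',j}$ sum to at most $1024$.
\end{enumerate}

\begin{lemma}\label{lem:good}
There is a choice of $L=O(\log2w)$ for which every active user is good with probability at least $1/2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:load}, every sum in (G1) and (G2) has mean at most $128$. A file of $\cB_k$ thus fails to be light with probability at most $1/8$. By Markov's inequality, (G2) fails with probability at most $1/4$.

For (G1), fix a stage $j$ of depth $i\ge2$ and let $\cS=\cA_k\cap\cE_{k,j}$. We will apply~\eqref{eq:vc} to the sums indexed by $n\in\cS$, for which we bound first the VC dimension and then the second moments.

Among the users of the required depth, the sum for $n$ includes $k'$ exactly when
\[
n\in\cF_{k'},\qquad m_{k'}<\tau_n,\qquad n\notin\cH_{k',j}.
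\]
Suppose that a set of users is shattered. Set aside a member with the largest level, and the first member in $\preceq_j$. If the sum for $n$ includes these one or two users, then the last two conditions hold for all members. The remaining members are therefore shattered by the condition $n\in\cF_{k'}$ alone. Their singletons give the pattern of Definition~\ref{def:breadth} inside $\cF_k$. Hence the VC dimension is at most $w+2$.

Only users for which $\cA_{k'}$ meets $\cS$ appear in the sums. Every $n\in\cS$ has $\tau_n\ge\theta_n\ge2^j/P$. If $m_{k'}<2^j/P$, then $\cA_{k'}\cap\cS=\cF_{k'}\cap\cS$. By~\eqref{eq:theta} and Lemma~\ref{lem:breadth}(b), the users of this kind that appear have total weight at most $16wP/2^j$.

Now fix a level $m\ge2^j/P$. For each file $n$ with $\tau_n>m$, inequality~\eqref{eq:rect} with $\cC=\{n\}$ and $t=m$ shows that the users of level $m$ whose FDS contains $n$ have weight at most $1/m$. Apply Lemma~\ref{lem:breadth}(b) to $\{n\in\cS:\tau_n>m\}$. The users of level $m$ that appear then have weight at most $2w/m$. Summing over $m$ and adding the previous case, all users that appear have weight at most $20wP/2^j$. By~\eqref{eq:xi}, their second moments sum to at most $20wP\varepsilon_i$.

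By~\eqref{eq:vc} and Markov's inequality, some sum for this stage exceeds its mean by more than $1$ with probability at most $c_0\sqrt{20w(w+2)P\varepsilon_i}$. There are at most $L$ stages at each depth. So (G1) fails with probability at most
\[
c_0L\sum_{i\ge2}\sqrt{20w(w+2)P\varepsilon_i}=O\bigl(Lw^{3/2}2^{-L/2}\bigr).
\]
Take $L=\lceil c_1\log(2w)\rceil$ with a sufficiently large absolute constant $c_1$. Then this probability is at most $1/4$, and $Q>P$.
\end{proof}

If $k$ is good, let $\cE'_k$ consist of $\cA_k$ and the light files of $\cB_k$. Otherwise let $\cE'_k=\emptyset$. We claim that, for every $\bm q$, $j$ and $n$,
\begin{equation}\label{eq:coef}
\sum_{k:\ n\in\cE'_k\cap\cE_{k,j}}\xi_{k,j}\le2^{12}.
\end{equation}
The terms of depth $0$ or $1$ sum to at most $512$, by~\eqref{eq:load} and~\eqref{eq:xi}. Among the deeper terms with $n\in\cA_k$, take one of least depth. Condition (G1) for its user bounds the sum of these terms by $512+129$. Among the terms with $n\in\cB_k$, take any one. Since $n$ is light for its user, these terms sum to at most $512+1024$. The claim follows.

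Finally, let $\delta_k=|\cA_k|+|\cB_k|/2-M_k$, and consider a user with $\delta_k>0$, which is necessarily active. Whenever $k$ is good, apply~\eqref{eq:deficit} to $\cE'_k$. This set depends only on $\bm q_{-k}$, which is independent of $q_k$. By Lemma~\ref{lem:good},
\begin{align}
\frac{\lambda_k\delta_k}2
&\le\mathbb E\sum_j\sum_{n\in\cE'_k\cap\cE_{k,j}}\lambda_k\,a_{j,n}\bigl(\bm q_{-k},\lfloor j/L\rfloor\bigr)\\
&=\mathbb E\sum_j\sum_{n\in\cE'_k\cap\cE_{k,j}}\xi_{k,j}\,2^{-j}a_{j,n}(\bm q).
\end{align}
Summing over these users and using~\eqref{eq:coef} and~\eqref{eq:budget}, we obtain
\[
\sum_{k\notin\cU_\infty}\lambda_k\delta_k\le2^{13}\cdot24LR .
\]
This is~\eqref{eq:goal2}, and Theorem~\ref{thm:conv} is proved. \qed

\section{Tightness Proof}\label{sec:tight}

For $j\in[J]$, let
\[
t_j=2^{J+j+4},\qquad\Delta_j=4^j=\frac{t_j^2}{16t_J},\qquad\kappa=2^J,\qquad M=t_J .
\]
Take a \emph{pool} of $t_J$ files. At each \emph{scale} $j\in[J]$, cut the pool into consecutive \emph{cells} of $t_j$ files, and create a group of $\kappa$ users for each cell. Every cache has size $M$. The FDS of a user of scale $j$ consists of its cell and of $M+\Delta_j-t_j$ \emph{private} files, which belong to no other FDS. Thus $|\cF_k|=M+\Delta_j\le2t_J$, and $K,N\le2^{O(J)}$.

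In a pattern of Definition~\ref{def:breadth} with $s\ge2$, no file is private, and no two files share a cell of scale $1$. Hence the breadth is at most $2^{J-1}$.

\subsection{A Scheme With Coded Placement}

Within each group, we combine the MAN scheme with the repair-by-transfer code of Shah \emph{et al.}~\cite{Shah}. The resulting transmissions each involve a single file, which lets us superpose all $J$ scales.

Let $x=1/(4t_J)$, and use packets of $p=x/\binom{\kappa}{\kappa/2-1}$ files. Consider a cell $\cC$ of scale $j$, and number its users by $[\kappa]$. In each file $n\in\cC$, reserve a packet $W_{n,n',\cT}$ for every $n'\in\cC$ and every $\cT\subseteq[\kappa]$ with $|\cT|=\kappa/2$. These packets occupy a fraction $t_j\binom{\kappa}{\kappa/2}p\le2t_jx$ of the file. Since $\sum_j2t_jx\le1$, different scales can reserve disjoint parts.

\subsubsection{Placement Phase}
User $i$ of the group stores its whole FDS, except for the packets of its own scale with $i\in\cT$. In their place, it stores
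\[
W_{n,n',\cT}\oplus W_{n',n,\cT}
\]
for each $\cT\ni i$ and each unordered pair of distinct files $n,n'\in\cC$. The memory saved is
\[
\frac{t_j(t_j+1)}2\binom{\kappa-1}{\kappa/2-1}p\ge\frac{t_j^2x}4=\Delta_j ,
\]
so the cache constraint holds.

\subsubsection{Delivery Phase}
A user that requests a private file already has it, and is assigned a dummy request in its cell. Let $d_1,\dots,d_\kappa\in\cC$ be the requests of the group. For $n\in\cC$, form
\begin{equation}
Y_{j,n}=\Bigl(\bigoplus_{i\notin\cT'}W_{n,d_i,\cT'\cup\{i\}}:\ \cT'\subseteq[\kappa],\ |\cT'|=\kappa/2-1\Bigr),
\end{equation}
which has size $x$. The server sends $\bigoplus_{j\in[J]}Y_{j,n}$ for each pool file $n$. The load is $t_Jx=1/4$.

For each $n\in\cC$, user $i$ holds the parts of $W_n$ reserved by the other scales, so it can extract $Y_{j,n}$. In an entry with $i\notin\cT'$, it knows every summand but its own. It thus obtains $W_{n,d_i,\cT}$ for all $n\in\cC$ and all $\cT\ni i$, including $n=d_i$. The stored sums then yield the remaining packets $W_{d_i,n,\cT}$ of its file.

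\subsection{Lower Bounding $\Ru$}

Fix a scheme with uncoded placement and load $R$, and let $z_{k,n}$ be the fraction of file $n$ stored by user $k$. Consider any list of pairs $(k_a,n_a)$ with distinct users, distinct files and $n_a\in\cF_{k_a}$. By the genie-aided bound of~\cite{WTP,YMA1}, $R$ is at least the sum over $a$ of the fraction of $W_{n_a}$ stored by none of $k_1,\dots,k_a$. Hence
\begin{equation}\label{eq:genie}
R\ge\sum_a\Bigl(1-z_{k_a,n_a}-\sum_{b<a}z_{k_b,n_a}\Bigr).
\end{equation}

We choose the list at random. Put $\pi_k=1/(4\kappa t_j)$ for a user $k$ of scale $j$, and note that $2t_J\pi_k\le1/4$. With probability $1/4$, each group picks a uniform \emph{pool pair}, made of one of its users and one file of its cell. Each user $k$ also picks at most one \emph{private pair}, taking each of its private files with probability $\pi_k$. All these choices are independent. Every pair $(k,n)$ with $n\in\cF_k$ is picked with probability $\pi_k$.

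Discard a pool pair if its cell contains a file picked at a larger scale. Discard a private pair if its user was also picked in a pool pair. A picked pool pair of scale $j$ is discarded with probability at most $\sum_{j'>j}t_j/(4t_{j'})\le1/4$. A picked private pair is also discarded with probability at most $1/4$.

List the surviving pool pairs by increasing scale, followed by the surviving private pairs. The users are distinct, and no listed file belongs to the FDS of an earlier user. So~\eqref{eq:genie} applies, and its inner sum only involves terms $z_{k,n}$ with $n\notin\cF_k$.

Fix such a term, with $k$ of scale $j$. If $n$ is in the pool, the term appears only if $k$ is picked in a pool pair and another group, of scale at least $j$, picks $n$. This has probability at most
\[
t_j\pi_k\sum_{j'\ge j}\frac1{4t_{j'}}\le\frac{\pi_k}2 .
\]
If $n$ is private to a user $k'$, the probability is at most $|\cF_k|\pi_k\pi_{k'}\le\pi_k/4$. Taking expectations in~\eqref{eq:genie}, we conclude that
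\begin{align}
R&\ge\sum_k\frac{\pi_k}2\Bigl(\sum_{n\in\cF_k}(1-z_{k,n})-\sum_{n\notin\cF_k}z_{k,n}\Bigr)\\
&\ge\sum_k\frac{\pi_k}2\bigl(|\cF_k|-M\bigr)=\sum_{j\in[J]}\frac{t_J\Delta_j}{8t_j^2}=\frac J{128}.
\end{align}
This proves Theorem~\ref{thm:tight}. \qed

\section{Conclusion}\label{sec:concl}

For equal-size files and worst-case demands, we determined the order of the largest price of uncoded placement under arbitrary user profiles. It is logarithmic in the breadth. The order optimality established in~\cite{BE} for common and unique files thus has a counterpart, with a much larger constant but against all schemes, for every hierarchy of interests and for interval audiences on a line or a ring. No such counterpart exists for general profiles, where coding in the caches can gain a factor of order $\log K$, and no more. Two natural questions remain: finding a small constant for hierarchical profiles, and deciding which individual profiles of large breadth benefit from coded placement.

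\end{document}
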